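# Limits of Mixup Relabeling with Separately Fitted Generative Models in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

GenLabel (Sohn et al., 2022) relabels mixup samples by comparing class-conditional likelihoods, and it recovers the maximum margin on toy datasets where mixup does not. We ask whether a better generative model could extend this to all linearly separable data. For logistic regression with any fixed Beta mixing law, we prove lower bounds against arbitrary positive densities fitted to each class separately. If the labels of the training points themselves are correct with a fixed confidence, the margin is negative on a separable planar dataset with six distinct points. If mixtures within a class keep their label, the loss minimizer has accuracy at most $1/2+\varepsilon$ on a balanced separable dataset in $\mathbb R^5$. With neither condition, there is a balanced separable dataset in $\mathbb R^3$ on which the trained classifier either has accuracy at most $1/2+\varepsilon$ or has logits within $\varepsilon$ of zero at all but two training points. The planar result is sharp in the dimension: on the line, GenLabel with kernel densities converges to the maximum margin.

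## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of pairs of samples, with labels combined in the same proportions. Sohn et al. (2022) showed that these labels can reduce the margin of a linear classifier. Their remedy, GenLabel, fits a density to each class and labels a mixed sample by its normalized likelihoods. On two datasets, each with three distinct points, they obtain

$$\operatorname{margin}(\text{SVM})=\operatorname{margin}(\text{GenLabel})>\operatorname{margin}(\text{vanilla})>\operatorname{margin}(\text{mixup}).\tag{1}$$

Their experiments use Gaussian models and kernel density estimators, and they suggest richer models such as VAEs and GANs. How far can (1) be extended by improving the generative model?

A counterexample for one density estimator would not answer this, since another estimator might succeed. It would not even be enough to show that every estimator produces some wrong labels, since the classifier averages over many mixed samples and the errors might cancel. We therefore prove lower bounds on the trained classifier while allowing the densities to be arbitrary.

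### 1.1 Main contributions

Our lower bounds use one feature of GenLabel: the two classes influence a label only through two separately computed scores. We call such labeling rules *classwise*. For each lower bound, we give an explicit finite family of linearly separable datasets, and every classwise rule meeting the stated condition fails on some member.

| Dimension | Condition on the classwise rule | Outcome of logistic regression | Result |
|---|---|---|---|
| 1 | Gaussian kernel densities, bandwidth $\to0$ | Margin tends to the maximum on every separable dataset | Corollary 1 |
| 2 | Confident on the training points | Negative margin on some dataset | Theorem 1 |
| 3 | None | Accuracy $\le\frac12+\varepsilon$, or almost all logits near zero, on some balanced dataset | Theorem 2 |
| 5 | Mixtures within a class keep their label | Accuracy $\le\frac12+\varepsilon$ on some balanced dataset | Theorem 3 |

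The condition in the last row is the convention used in the robustness analysis of Sohn et al. (2022, Section 5.3). Proposition 2 shows that, for these families, neither the conditions nor the second alternative in Theorem 2 can simply be deleted.

These failures do not come from estimation error, since the generative model may know its class exactly. Nor do they come from the mixed inputs, since the same inputs with labels from a separating hyperplane recover that hyperplane (Proposition 1). Vanilla training fits all of our datasets perfectly, and so does a generative classifier with a sufficiently narrow kernel.

### 1.2 Preliminaries

**Notations.** Write $[m]=\{1,\dots,m\}$. A dataset $S=(A,B)$ consists of two disjoint, nonempty, finite multisets in $\mathbb R^d$, with $n$ points in total. Points of $A$ have label $1$ and sign $s(\mathbf x)=+1$. Points of $B$ have label $0$ and sign $-1$. The dataset is *balanced* if $|A|=|B|$.

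A classifier is an affine function $f(\mathbf x)=\mathbf w^\top\mathbf x+w_0$. Its accuracy is the fraction of training points with $s(\mathbf x)f(\mathbf x)>0$. Its margin is $\min_{\mathbf x\in S}s(\mathbf x)f(\mathbf x)/\|\mathbf w\|_2$, taken to be $-\infty$ if $\mathbf w=0$. The dataset is *separable* if some $f$ has positive margin.

**Mixup.** Fix $\alpha>0$ and let $\lambda\sim\operatorname{Beta}(\alpha,\alpha)$. A labeling rule gives the mixture $\lambda\mathbf x+(1-\lambda)\mathbf x'$ a label $Y_S(\mathbf x,\mathbf x',\lambda)=Y_S(\mathbf x',\mathbf x,1-\lambda)\in[0,1]$, measurable in $\lambda$. The training loss is

$$L(f)=\frac1{n^2}\sum_{\mathbf x,\mathbf x'\in S}\mathbb E_\lambda\,\ell\big(f(\lambda\mathbf x+(1-\lambda)\mathbf x'),\,Y_S(\mathbf x,\mathbf x',\lambda)\big),$$

where

$$\ell(u,Y)=\log(1+e^u)-Yu=\log\big(2\cosh\tfrac u2\big)-(2Y-1)\tfrac u2 .$$

Thus $\ell\ge0$, $L(0)=\log2$, and

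$$\ell(u,Y)\ge\log2-\tfrac{|u|}2,\qquad\quad \ell(u,Y)\ge\max\big\{\log 2,\tfrac{|u|}2\big\}\ \text{ if }(2Y-1)u\le0.\tag{2}$$

**Classwise rules.** A rule is *classwise* if, for every $\mathbf a,\mathbf b\in\mathbb R^d$ and $\lambda\in(0,1)$, it can be written as

$$Y_{(A,B)}(\mathbf a,\mathbf b,\lambda)=\Phi\big(q(A),q'(B)\big)\qquad\text{whenever }\mathbf a\in A,\ \mathbf b\in B.\tag{3}$$

Here $q,q'$ are arbitrary real-valued functions of a multiset, and $\Phi:\mathbb R^2\to(0,1)$ is nondecreasing in its first argument and nonincreasing in its second. All three may depend on $(\mathbf a,\mathbf b,\lambda)$. Mixtures within a class are not restricted.

Since $\ell(u,Y)\ge\min\{Y,1-Y\}|u|$, the loss of a classwise rule is coercive whenever $S$ affinely spans $\mathbb R^d$. It is then also strictly convex, so it has a unique minimizer.

**GenLabel.** Let $p_A$ and $p'_B$ be positive densities fitted to $A$ and to $B$ by any two procedures. Let $\operatorname{sig}(u)=1/(1+e^{-u})$. With loss ratio $\gamma\in[0,1]$, GenLabel gives $\mathbf x=\lambda\mathbf a+(1-\lambda)\mathbf b$ the label

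$$\gamma\operatorname{sig}\big(\log p_A(\mathbf x)-\log p'_B(\mathbf x)\big)+(1-\gamma)\lambda .$$

This rule is classwise. It remains so if one adds class priors or a temperature, or replaces log-densities by negative distances to separately learned manifolds. Linear and logistic labeling are classwise too.

**Labels within a class.** A rule is *$\kappa$-confident* on $S$ if each training point, mixed with itself, receives probability at least $\frac12+\kappa$ for its own class. A rule is *class-preserving* if every mixture of two points from the same class receives the label of that class. Class-preserving rules are $\frac12$-confident.

## 2 Related works

**Failures of mixup.** Guo et al. (2019) identified manifold intrusion, and Liu et al. (2023) studied the label noise that mixup introduces. Chidambaram et al. (2022) gave a dataset, not linearly separable, on which mixup misclassifies training points. Chidambaram and Ge (2025) showed that linear classifiers trained with mixup favor features of low variance over features of large margin. These results concern the usual linear labels, and they leave open whether relabeling can repair the classifier. We know of no earlier lower bound for mixup that covers all separately fitted generative models.

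**Positive results for linear classifiers.** Besides (1), mixup is known to agree with standard training on certain high-dimensional Gaussian data (Chidambaram et al., 2022). Oh and Yun (2023) showed that a family of mixup losses finds the Bayes direction for two symmetric Gaussian classes. Our results limit what can be guaranteed without such distributional assumptions.

**Generative and discriminative learning.** Goldberg (2001, 2006) formalized learning by comparing separately computed class scores, and definition (3) follows this viewpoint. Long, Servedio and Simon (2007) exhibited a problem that discriminative learners can solve and generative learners cannot. In those works, the comparison of scores is the final prediction. Here it only supplies labels, and the failure occurs in the linear classifier trained on them. Our use of a few distant points to control a convex loss is in the spirit of Long and Servedio (2010).

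**Communication complexity.** Hatami, Hosseini and Lovett (2022) and Ahmed et al. (2024) proved that point–halfspace relations in fixed dimension can have very small discrepancy. Lemma 4 is a variant of their estimates, and we include its proof. Lemma 5 is the classical dyadic decomposition of the greater-than matrix. Our contribution is to embed such a relation in a training problem, so that it determines which labels are needed and yet stays hidden when both endpoints of a mixture are known.

## 3 Failure of classwise relabeling on low-dimensional data

All proofs are in Appendix B. The first two constructions exploit the fact that scores are linearly ordered, whereas the requirements of a linear classifier can form a cycle.

**Lemma 1.** *Let $A_1,\dots,A_k$ contain $\mathbf a$, let $B_1,\dots,B_k$ contain $\mathbf b$, and put $A_{k+1}=A_1$. Give the dataset $(A_i,B_i)$ the orientation $o=+1$ and the dataset $(A_{i+1},B_i)$ the orientation $o=-1$. Suppose each has $n$ points, and let $J\subset(0,1)$ be an interval.*

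*For every classwise rule, one of these $2k$ datasets has the following property. If $o\,f(\lambda\mathbf a+(1-\lambda)\mathbf b)\ge U>0$ for all $\lambda\in J$, then*

$$L(f)\ge\frac{U\,\mathbb P(\lambda\in J)}{2kn^2}.$$

### 3.1 Confident classwise rules can have negative margin in the plane

**Example 1.** Let $\mathbf a=(0,8)$ and $\mathbf b=(0,0)$. For $\sigma,\tau\in\{\pm1\}$, let $A_\sigma$ consist of $\mathbf a$ and $m$ copies of $\mathbf p_\sigma=(2\sigma,\eta)$, where $\eta>0$. Let

$$B_\tau=\{\mathbf b,\ (\tau,3),\ (-4-\tau,-3),\ (4-\tau,-3)\}.$$

The point $\mathbf p_\sigma$ lies just above the midpoint of an edge of the triangle $\operatorname{conv}B_\tau$. The line through that edge meets the vertical axis at height $6$ if $\sigma=\tau$, and at height $2$ otherwise. Raising the line by $\eta/2$ separates $(A_\sigma,B_\tau)$.

For small $\eta$, every separator is close to this line. The label needed at the middle of $[\mathbf a,\mathbf b]$ therefore depends on the product $\sigma\tau$, which a comparison of scores cannot compute.

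**Theorem 1.** *For every $\alpha>0$ and $\kappa\in(0,\frac12]$, the parameters $m,\eta$ can be chosen so that the following holds. For every classwise rule that is $\kappa$-confident on the four datasets of Example 1, there is one of them on which every $f$ with $L(f)\le\inf_{c\in\mathbb R}L(c)$ has negative margin.*

The theorem only asks that $f$ do as well as the constant classifiers. It therefore also covers minimizers with weight decay on $\mathbf w$.

### 3.2 Every classwise rule loses accuracy or confidence in three dimensions

The next example is a closed staircase. Each class lies just above the next one, and the last lies just above the first.

**Example 2.** Fix an integer $m\ge2$. For $i\in[8m]$, with indices taken cyclically, define

$$t_i=|i-4m|-2m,\qquad W_i=\{y\in\mathbb Z:|y-t_i|<m\},$$

$$\phi_i(y)=\begin{cases}-i-4(y-m),&i\le4m,\\ 8m-i,&i>4m,\end{cases}\qquad C_i=\{(x,y,\phi_i(y)):x\in[m],\ y\in W_i\}.$$

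For a large integer $R$, let $\mathbf a=(8mR,0,R)$ and $\mathbf b=(-8mR,0,R)$. The dataset $S_i$ has points $C_i\cup C_{i+1}\cup\{\mathbf a,\mathbf b\}$. The grid of even index and $\mathbf a$ form its positive class. The other grid and $\mathbf b$ form its negative class. Thus $S_i$ is balanced, with $n=4m^2-2m+2$.

**Theorem 2.** *For every $\alpha>0$ and $m\ge2$, there is $R=O_\alpha(m^{14})$ such that all datasets of Example 2 are separable and the following holds. For every classwise rule, there is one of them on which every $f$ with $L(f)\le\log2$ satisfies at least one of:*

1. *the accuracy of $f$ is at most $\frac12+\frac1m$;*
2. *$|f|\le\frac1m$ at all but two training points, and $L(f)\ge\log2-\frac1m$.*

This applies to the loss of Algorithm 1 of Sohn et al. (2022), which relabels all pairs, for every loss ratio and all separately fitted positive densities. On the bad dataset, any classifier that reduces the training loss by more than $1/m$ from $L(0)$ has accuracy at most $\frac12+\frac1m$.

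### 3.3 Class-preserving classwise rules can have chance accuracy in five dimensions

Theorem 2 leaves room for a classifier with tiny logits of the right signs. To exclude it, we show that success requires a label statistic to have a specific sign and a definite size. We then hide that sign from every classwise rule.

**Example 3.** Let $n$ be a large even integer, and put

$$\delta=1/n,\qquad\eta=\delta^4,\qquad N=n^7,\qquad M=4N^2 .$$

Let $\mathbf e_1,\dots,\mathbf e_5$ be the standard basis of $\mathbb R^5$, and let $\mathbf v=(\mathbf e_2-\mathbf e_3)/N$. The class $A$ has parameters $(k,r,r')\in[N]\times[M]^2$ and points

$$\mathbf x_1=\mathbf e_1+\tfrac{r-r'}2\mathbf e_5,\qquad \mathbf x_2=\mathbf e_2+(r'+kN)\mathbf e_5,\qquad \mathbf x_3=\mathbf e_3+r'\mathbf e_5,$$

$$\mathbf x_6=\eta\big(\tfrac N2\mathbf e_5-\mathbf x_1-\mathbf x_2-\mathbf x_3\big).$$

The class $B$ has parameters $(j,j',z,z')\in[N]^2\times[M]^2$ and points

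$$\mathbf x_4=-\tfrac12\big(2\mathbf e_1+\mathbf e_3+\mathbf e_4+(j+j')\mathbf v+(z+z')\mathbf e_5\big),$$

$$\mathbf x_5=\mathbf e_4+j'\mathbf v+z'\mathbf e_5,\qquad\mathbf x_7=-\eta(\mathbf x_4+\mathbf x_5).$$

The points $\mathbf x_1,\dots,\mathbf x_5$ occur once each, $\mathbf x_6$ occurs $n/2-3$ times, and $\mathbf x_7$ occurs $n/2-2$ times. Define

$$\Delta=r+kj-z,\qquad I=\mathbb Z\cap\Big[\frac N{1+2\delta},\frac N{1+\delta}\Big].$$

The family $\mathcal F_n$ consists of all datasets $(A,B)$ with $|\Delta|\in I$.

The sign of $\Delta$ records which side of a line known to $A$ contains a point known to $B$. The primed parameters prevent any single training point from revealing the line or the point.

**Theorem 3.** *For every $\alpha>0$ there is $n_0$ such that the following holds for all even $n\ge n_0$. Every dataset in $\mathcal F_n$ is balanced and separable, and has seven distinct points. For every class-preserving classwise rule, there is a dataset in $\mathcal F_n$ on which the minimizer of $L$ has accuracy at most*

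$$\frac12+\frac3n .$$

The same bound holds for robust accuracy at every attack radius, since robust accuracy never exceeds clean accuracy.

## 4 Analysis of the assumptions

### 4.1 Relabeling succeeds when its labels come from one hyperplane

**Proposition 1.** *Let $S$ affinely span $\mathbb R^d$, and let $f^\star$ have positive margin on $S$. Consider a sequence of rules whose labels converge to $\mathbf 1\{f^\star(\lambda\mathbf x+(1-\lambda)\mathbf x')>0\}$ for every pair $\mathbf x,\mathbf x'\in S$ and almost every $\lambda$. Then minimizers of the corresponding losses converge to $f^\star$ up to positive scaling.*

Labels supplied by the SVM thus recover the maximum margin in any dimension. For GenLabel, dimension one is the threshold.

**Corollary 1.** *For $d=1$, consider GenLabel with $\gamma=1$ and Gaussian kernel densities whose common bandwidth tends to zero. Its margin tends to the SVM margin on every separable dataset, as does the margin of its class-preserving version.*

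*For $d\ge2$, every sequence of class-preserving classwise rules has a separable dataset on which, for infinitely many of the rules, every loss minimizer has negative margin.*

### 4.2 Vanishing confidence can evade any finite family

**Proposition 2.** *Let $d\ge2$, and fix finitely many separable datasets, each affinely spanning $\mathbb R^d$. There are positive densities $p_A,p'_B$, each depending only on its own class, with the following property. When all pairs are relabeled with $\gamma=1$, the loss minimizer on each of these datasets is a positive multiple of its SVM classifier.*

These densities are highly irregular and are tailored to the given list. They show that Theorems 1 and 3 would be false without their conditions on labels within a class, and that Theorem 2 would be false without its second alternative.

## 5 Discussions

**What the bounds leave available.** Definition (3) does not cover densities fitted on discriminatively learned features, as in Algorithm 2 of Sohn et al. (2022). It also excludes models whose parameters are trained jointly on both classes, and selection among rules by cross-validation. Under the conditions of our theorems, a guarantee for all separable data requires labels that go beyond a single comparison of class scores.

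**Scope.** The results concern linear classifiers and worst-case data. Our datasets have small margins relative to their diameters, and we do not claim that they are typical. We leave open the smallest dimension in which Theorem 3 holds, and the best accuracy achievable at a given normalized margin. We also leave open whether one generative model, as in Proposition 2, can serve all datasets at once.

## 6 Conclusion

The margin equality in (1) holds in the limit for all separable data on the line. Already in the plane, no classwise rule with a fixed confidence on its training points guarantees even a positive margin. In five dimensions, no class-preserving classwise rule guarantees any fixed advantage over guessing on balanced separable data. Improving the separately fitted generative model does not remove these limits.

## Appendix A Additional mathematical results

Theorem 3 follows from the two lemmas below. For a dataset in $\mathcal F_n$, let $\pi_i$ be the fraction of its points equal to $\mathbf x_i$, and write $Y_{il}(\lambda)=Y_S(\mathbf x_i,\mathbf x_l,\lambda)$. Define the label statistics

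$$\mu_i=\sum_{l=1}^7\pi_l\,\mathbb E\big[\lambda\,(2Y_{il}(\lambda)-1)\big].$$

Let $\beta=\mathbb E[\lambda\mathbf 1\{\lambda\le\frac12\}]>0$, which depends only on $\alpha$.

**Lemma 2.** *Let $n$ be sufficiently large in terms of $\alpha$. Every $S\in\mathcal F_n$ is separable, has seven distinct points, and affinely spans $\mathbb R^5$. If, for a class-preserving rule, a minimizer $f$ of $L$ satisfies $f(\mathbf x_6)\ge0\ge f(\mathbf x_7)$, then*

$$\operatorname{sign}(\Delta)\,(\mu_1+\mu_4)\ge\frac{\beta^2}{4n^2}.$$

**Lemma 3.** *There is an absolute constant $C$ such that, for large $n$ and every class-preserving classwise rule,*

$$\Big|\frac1{|\mathcal F_n|}\sum_{S\in\mathcal F_n}\operatorname{sign}(\Delta)\,(\mu_1+\mu_4)\Big|\le\frac{Cn\log N}{\sqrt N}.$$

## Appendix B Proof of mathematical results

### B.1 Proof of Lemma 1

Fix $\lambda\in J$, and suppose that $o\,(2Y_S(\mathbf a,\mathbf b,\lambda)-1)>0$ for all $2k$ datasets. Then, for every $i$,

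$$\Phi(q(A_i),q'(B_i))>\tfrac12>\Phi(q(A_{i+1}),q'(B_i)).$$

Monotonicity gives $q(A_1)>\dots>q(A_k)>q(A_1)$, which is impossible.

Hence some dataset has $o\,(2Y_S-1)\le0$ on a subset of $J$ of probability at least $\mathbb P(\lambda\in J)/(2k)$. This dataset does not depend on $f$. On that subset, (2) bounds the loss below by $U/2$. The ordered pairs $(\mathbf a,\mathbf b)$ and $(\mathbf b,\mathbf a)$ contribute equally and have total weight at least $2/n^2$. ∎

### B.2 Proof of Theorem 1

Let $n=m+5$, and choose $m$ with $(m/n)^2\ge1-\kappa^2/4$. Let $J=[\frac38,\frac58]$, and choose $\eta\le\frac18$ so small that

$$\frac{\kappa^2\,\mathbb P(\lambda\in J)}{32n^2\eta}>\log2.\tag{4}$$

The four datasets form a cycle as in Lemma 1, with $k=2$ and $o=-\sigma\tau$. Take the dataset given by that lemma. Suppose, for a contradiction, that $L(f)\le\inf_cL(c)$, that $f\ge0$ on $A_\sigma$, and that $f\le0$ on $B_\tau$.

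**Step 1: the repeated point has a large logit.** The mean label $\bar Y$ over all mixtures satisfies

$$\bar Y\ge(1-\kappa^2/4)(\tfrac12+\kappa)\ge\tfrac12+\tfrac\kappa2 .$$

The value $\inf_cL(c)$ is the binary entropy of $\bar Y$. By Pinsker's inequality it is at most $\log2-\kappa^2/2$. If $f(\mathbf p_\sigma)\le\kappa^2/4$, then (2), applied to the mixtures of $\mathbf p_\sigma$ with itself, gives

$$L(f)\ge(1-\kappa^2/4)(\log2-\kappa^2/8)>\log2-\kappa^2/2 .$$

Therefore $f(\mathbf p_\sigma)>\kappa^2/4$.

**Step 2: the classifier is steep.** The point $\mathbf p^\circ=(2\sigma,0)$ is the midpoint of $\mathbf u=(\tau,3)$ and $\mathbf u'=(4\sigma-\tau,-3)$, both of which lie in $B_\tau$. Thus $f(\mathbf p^\circ)\le0$. Since $f(\mathbf p_\sigma)=f(\mathbf p^\circ)+\eta w_2$, we obtain

$$w_2\ge\frac{\kappa^2}{4\eta},\qquad -\eta w_2\le f(\mathbf p^\circ)\le0,\qquad-2\eta w_2\le f(\mathbf u)\le0 .$$

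The last bound uses $f(\mathbf u)=2f(\mathbf p^\circ)-f(\mathbf u')$.

**Step 3: the loss is too large.** Let $c=6$ if $\sigma=\tau$, and $c=2$ otherwise. Then $(0,c)=(1-\frac c3)\mathbf p^\circ+\frac c3\mathbf u$, so $|f(0,c)|\le4\eta w_2\le w_2/2$.

For $\lambda\in J$, the mixed point $(0,8\lambda)$ has height in $[3,5]$. Hence $o\,(8\lambda-c)\ge1$, and

$$o\,f(0,8\lambda)\ge\frac{w_2}2\ge\frac{\kappa^2}{8\eta}.$$

Lemma 1 and (4) now give $L(f)>\log2=L(0)$, a contradiction. ∎

### B.3 Proof of Theorem 2

Put

$$D=288m^3,\qquad J=\Big\{\lambda:|2\lambda-1|\le\frac1{32mD}\Big\},\qquad R=\Big\lceil\frac{96m^3Dn^2}{\mathbb P(\lambda\in J)}\Big\rceil .$$

The Beta density is bounded below near $\frac12$, so $R=O_\alpha(m^{14})$. The datasets form a cycle as in Lemma 1, with $2k=8m$, in which $S_i$ has orientation $o=(-1)^i$. This is also the sign of the points of $C_i$.

**Step 1: separability.** We have $\phi_i-\phi_{i+1}=1$, with two exceptions:

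$$\phi_{4m}-\phi_{4m+1}=1-4(y+m),\qquad\phi_{8m}-\phi_1=1+4(y-m).$$

On $W_{4m}\cup W_{4m+1}$ we have $y\le-m$, and on $W_{8m}\cup W_1$ we have $y\ge m$. Thus $\phi_i-\phi_{i+1}\ge1$ on $W_i\cup W_{i+1}$ for every $i$. All windows lie in $[-3m,3m]$, and $|\phi_i|\le16m$ on that interval.

Consider the affine function

$$F(x,y,z)=o\Big(z-\frac{\phi_i(y)+\phi_{i+1}(y)}2\Big)+\frac x{4m}.$$

On the two grids, the first term has the correct sign and magnitude at least $\frac12$, while the second lies in $(0,\frac14]$. At $\mathbf a$ and $\mathbf b$, the second term is $2R$ and $-2R$ respectively, while the first has magnitude at most $R+16m<2R$. So $F$ separates $S_i$.

**Step 2: an accurate classifier has a controlled boundary.** Take the dataset $S_i$ given by Lemma 1. Suppose that $L(f)\le\log2$ and that $f$ has accuracy above $\frac12+\frac1m$.

Pair the points of $C_i$ and $C_{i+1}$ that have the same $(x,y)$. There are $m(2m-2)$ pairs, and $2m+2$ points of $S_i$ remain unpaired. Call a pair *split* if both of its points are classified correctly. With at most $2m$ split pairs, the number of correct points would be at most

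$$m(2m-2)+2m+(2m+2)=\frac n2+3m+1\le\frac n2+\frac nm .$$

So more than $2m$ pairs are split. A line contains at most $2m$ of their positions $(x,y)$, so three of these positions are not collinear.

In each pair the point of $C_i$ is the higher one. We can therefore write

$$o\,f(x,y,z)=\omega\,(z-\zeta(x,y)),$$

with $\omega>0$ and $\zeta$ affine. At a split pair, $\zeta$ lies between the two heights, so $|\zeta|\le16m$.

Apply Cramer's rule at three noncollinear split positions. The determinant is a nonzero integer, and every cofactor has magnitude at most $6m^2$. Hence all three coefficients of $\zeta$ have magnitude at most $3\cdot16m\cdot6m^2=D$.

**Step 3: its logits are small.** For $\lambda\in J$, the mixture of $\mathbf a$ and $\mathbf b$ is $(x,0,R)$ with $|x|\le R/(4D)$. There $|\zeta|\le R/4+D\le R/2$, so $o\,f\ge\omega R/2$. Lemma 1 gives

$$\log2\ge\frac{\omega R\,\mathbb P(\lambda\in J)}{16mn^2}\ge6m^2D\,\omega .$$

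On the two grids, it follows that

$$|f|\le\omega\big(16m+D(1+4m)\big)\le6mD\,\omega\le\frac1m .$$

The same bound holds on mixtures of grid points. By (2) and $n\ge3m^2$,

$$L(f)\ge\Big(1-\frac2n\Big)^2\Big(\log2-\frac1{2m}\Big)\ge\log2-\frac1m .\qquad∎$$

### B.4 Proof of Theorem 3

Since $N=n^7$, the bound in Lemma 3 is $O(n^{-5/2}\log n)$. For large $n$ this is smaller than $\beta^2/(4n^2)$, so the inequality of Lemma 2 fails on some dataset in $\mathcal F_n$. On that dataset, the minimizer has $f(\mathbf x_6)<0$ or $f(\mathbf x_7)>0$. It therefore misclassifies at least $n/2-3$ points. ∎

### B.5 Proof of Lemma 2

Write $s_i=s(\mathbf x_i)$. Throughout, $\delta$ is sufficiently small in terms of $\beta$, and the constants in $O(\cdot)$ are absolute.

**Step 1: geometry.** Let $\xi=j/N\in(0,1]$. Direct substitution gives

$$2\mathbf x_1+\xi\mathbf x_2+(1-\xi)\mathbf x_3+2\mathbf x_4+\mathbf x_5=\Delta\,\mathbf e_5 .$$

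As $\Delta\neq0$, the span of $\mathbf x_1,\dots,\mathbf x_5$ contains $\mathbf e_5$, then $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and then $\mathbf e_4$. These five points thus form a basis.

We have $N/|\Delta|\in[1+\delta,1+2\delta]$. So, in this basis, the coordinate vectors of $\mathbf x_6$ and $\mathbf x_7$ have $\ell_1$ norm at most $7\eta$. Equivalently, for every $\mathbf w$,

$$|\mathbf w^\top\mathbf x_6|,\ |\mathbf w^\top\mathbf x_7|\le7\eta\max_{i\le5}|\mathbf w^\top\mathbf x_i|.\tag{5}$$

In particular, $\mathbf x_6$ and $\mathbf x_7$ lie off the affine hull of the basis, so $S$ affinely spans $\mathbb R^5$. Moreover,

$$\mathbf x_6-\mathbf x_7=\eta\sum_{i\le5}c_is_i\mathbf x_i,\qquad (c_1,\dots,c_5)=\frac N{2\Delta}\,(2,\xi,1-\xi,-2,-1)-(1,1,1,1,1).\tag{6}$$

Let $*=1$ if $\Delta>0$, and $*=4$ if $\Delta<0$. Then $s_*=\operatorname{sign}(\Delta)$, and

$$\delta\le c_*\le2\delta,\qquad -3\le c_i\le-\tfrac14\quad(i\ne *).\tag{7}$$

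The seven points are therefore distinct.

To separate them, choose $\mathbf w$ with $s_*\mathbf w^\top\mathbf x_*=1$ and $s_i\mathbf w^\top\mathbf x_i=\delta/13$ for the other four basis points. By (6) and (7), $\mathbf w^\top(\mathbf x_6-\mathbf x_7)\ge\eta\delta/13>0$. Take $w_0=-\mathbf w^\top(\mathbf x_6+\mathbf x_7)/2$. By (5), $|w_0|\le7\eta<\delta/13$, so all seven points are classified correctly.

**Step 2: stationarity.** Now let $f=\mathbf w^\top\mathbf x+w_0$ be the minimizer in the statement. Put

$$u_i=f(\mathbf x_i),\qquad t=\max_{i\le7}|u_i|,\qquad T(u)=\tanh(u/2),$$

$$\Psi_i=\sum_{l=1}^7\pi_l\,\mathbb E\big[\lambda\,T(\lambda u_i+(1-\lambda)u_l)\big].$$

Note that $|\Psi_i|\le T(t)/2$ and $|\mu_i|\le\frac12$. By the symmetry of $\lambda$, the derivative of $L$ at $f$ along an affine function $\varphi$ is

$$\sum_{i=1}^7\pi_i(\Psi_i-\mu_i)\varphi(\mathbf x_i),$$

and this vanishes. For $i\le5$, take the linear function $\varphi$ that equals $1$ at $\mathbf x_i$ and $0$ at the other basis points. Since $\pi_i=\delta$, inequality (5) gives

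$$|\Psi_i-\mu_i|\le7\eta/\delta=7\delta^3\qquad(i\le5).\tag{8}$$

**Step 3: the labels cannot cancel completely.** The rule is class-preserving and the dataset is balanced. So the partners of $\mathbf x_i$ in its own class contribute exactly $\frac14$ to $s_i\mu_i$. The other class contributes at least $-\frac14$. Hence

$$s_i\mu_i\ge0.\tag{9}$$

The statistics $\mu_1$ and $\mu_4$ share the segment $[\mathbf x_1,\mathbf x_4]$. Keeping its contribution exact and bounding the rest as above gives

$$\mu_1-\mu_4\ge\delta+\delta\,\mathbb E\big[(2\lambda-1)(2Y_{14}(\lambda)-1)\big]\ge\delta\big(1-\mathbb E|2\lambda-1|\big)=4\beta\delta .$$

By (8),

$$T(t)\ge\Psi_1-\Psi_4\ge4\beta\delta-14\delta^3\ge\beta\delta.\tag{10}$$

In particular, $t>0$.

**Step 4: the repeated points have small logits.** Since $u_6\ge0\ge u_7$, the bias $w_0$ lies between $-\mathbf w^\top\mathbf x_6$ and $-\mathbf w^\top\mathbf x_7$. By (5), $|w_0|\le7\eta(t+|w_0|)$. Therefore

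$$|w_0|\le8\eta t,\qquad|u_6|,|u_7|\le16\eta t.\tag{11}$$

**Step 5: no basis point has a large wrong logit.** Let $\rho=320\delta$. We claim that $s_iu_i\ge-\rho t$ for all $i\le5$.

Suppose this fails for some $i$. For $l\in\{6,7\}$, (11) gives

$$s_i\big(\lambda u_i+(1-\lambda)u_l\big)\le(-\lambda\rho+16\eta)\,t .$$

When $\lambda\ge\frac12$, the right side is at most $-\rho t/4$. It is positive only when $\lambda<16\eta/\rho$, and $16\eta/\rho\le\rho/32$. The function $T$ is odd and increasing, and it is concave on $[0,\infty)$, so $T(\rho t/4)\ge\rho T(t)/4$. Since $\mathbb E[\lambda\mathbf 1\{\lambda\ge\frac12\}]\ge\frac14$,

$$s_i\,\mathbb E\big[\lambda T(\lambda u_i+(1-\lambda)u_l)\big]\le\Big(-\frac\rho{16}+\frac\rho{32}\Big)T(t)=-10\delta\,T(t).$$

The indices $6$ and $7$ have total weight at least $\frac12$. The other five contribute at most $\frac52\delta T(t)$ to $s_i\Psi_i$. Using (10),

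$$s_i\Psi_i\le-\tfrac52\delta\,T(t)\le-\tfrac52\beta\delta^2 .$$

But (8) and (9) give $s_i\Psi_i\ge-7\delta^3$. This contradiction proves the claim.

**Step 6: one logit dominates.** By (6), the inequality $u_6\ge u_7$ says that $\sum_{i\le5}c_is_i(u_i-w_0)\ge0$. With (7) and (11), this gives

$$\sum_{i\le5,\ i\ne *}|c_i|\,s_iu_i\le2\delta t+13|w_0|=O(\delta)\,t .$$

Each term on the left is at least $-3\rho t$ by Step 5, and each of these $|c_i|$ is at least $\frac14$. Hence

$$|u_i|=O(\delta)\,t\qquad(i\le5,\ i\ne *).\tag{12}$$

By (11) and (12), the maximum $t$ is attained at the index $*$. Step 5 then gives $s_*u_*=t$.

**Step 7: the label statistic reveals the dominant point.** Write $\{*,\circ\}=\{1,4\}$ and $v_l=s_*u_l$. Then $v_*=t$ and $|v_\circ|\le t/2$. We have $s_*(\Psi_1+\Psi_4)=\sum_l\pi_lE_l$, where

$$E_l=\mathbb E\Big[\lambda\Big(T\big(\lambda t+(1-\lambda)v_l\big)+T\big(\lambda v_\circ+(1-\lambda)v_l\big)\Big)\Big].$$

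The sum $T(a)+T(b)$ has the sign of $a+b$. Here

$$a+b=\lambda(t+v_\circ)+2(1-\lambda)v_l .$$

So the integrand is negative only if $\lambda<4|v_l|/t$, and it is always at least $-2\lambda T(t)$. Hence $E_l\ge-8\,T(t)\,|v_l|/t$ for every $l$.

For $l=*$, the integrand is never negative, and it is at least $\lambda T(t)$ when $\lambda\le\frac12$. Hence $E_*\ge\beta T(t)$.

Combining these bounds with (10), (11) and (12),

$$s_*(\Psi_1+\Psi_4)\ge\big(\beta\delta-O(\delta^2)\big)T(t)\ge\tfrac12\beta^2\delta^2 .$$

Finally, (8) gives $s_*(\mu_1+\mu_4)\ge\frac12\beta^2\delta^2-14\delta^3\ge\frac14\beta^2\delta^2$. ∎

### B.6 Lemmas used for proving Lemma 3

Define $G:\mathbb Z\to\{0,\pm1\}$ by $G=\mathbf 1_I-\mathbf 1_{-I}$.

**Lemma 4.** *The matrix $K_{(k,r),(j,z)}=G(r+kj-z)$, with rows and columns indexed by $[N]\times\mathbb Z$, has $\ell_2$ operator norm at most $36N^{3/2}$.*

*Proof.* Take Fourier transforms in $r$ and $z$. At frequency $\theta\in[-\frac12,\frac12]$, the operator acts as the $N\times N$ matrix $\widehat G(\theta)E_\theta$, where $E_\theta=(e^{2\pi\mathrm i\theta kj})_{k,j\in[N]}$. By Parseval's identity, it suffices to bound the norms of these matrices. By conjugation, we may assume $0<\theta\le\frac12$.

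Since $I$ is an interval in $[N]$,

$$|\widehat G(\theta)|=2\Big|\sum_{a\in I}\sin(2\pi\theta a)\Big|\le\min\{4\pi N^2\theta,\ 1/\theta\}.$$

Split the rows of $E_\theta$ into at most $1+2N\theta$ blocks, each with at most $\lfloor1/\theta\rfloor$ consecutive indices. Within a block, the numbers $\theta k$ are $\theta$-separated modulo $1$. Applying Lemma 6 to each block gives

$$\|E_\theta\|^2\le(1+2N\theta)(N+1/\theta)\le2(1+N\theta)^2/\theta .$$

For $\theta\le1/N$, we get $|\widehat G(\theta)|\,\|E_\theta\|\le8\sqrt2\,\pi N^2\sqrt\theta\le36N^{3/2}$. For $\theta\ge1/N$, the product is at most $2\sqrt2\,N/\sqrt\theta\le3N^{3/2}$. ∎

**Lemma 5.** *Let $Z$ be a $P\times Q$ matrix with entries in $\{0,1\}$. Suppose its rows can be ordered so that the ones in each column form an initial segment. Then every real $P\times Q$ matrix $K'$ satisfies*

$$\Big|\sum_{a,b}K'_{ab}Z_{ab}\Big|\le(1+\log_2P)\,\|K'\|\sqrt{PQ}.$$

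*Proof.* Using the binary expansion of its length, split each initial segment into aligned dyadic intervals, with at most one of each length. There are at most $1+\log_2P$ lengths.

For a fixed length, group the columns by the interval that they use. This gives rectangles with pairwise disjoint row sets and pairwise disjoint column sets. A rectangle of size $P_i\times Q_i$ contributes at most $\|K'\|\sqrt{P_iQ_i}$ in absolute value. By Cauchy–Schwarz, $\sum_i\sqrt{P_iQ_i}\le\sqrt{PQ}$. ∎

### B.7 Proof of Lemma 3

Sums over $A$ and $B$ below range over all $NM^2$ and $N^2M^2$ parameter choices, respectively. The factor $G(\Delta)$ equals $\operatorname{sign}(\Delta)$ on $\mathcal F_n$ and vanishes elsewhere. For pairs outside $\mathcal F_n$, define the labels by formula (3).

**Step 1: condition on the endpoints.** Fix $i\in\{1,2,3,6\}$, $l\in\{4,5,7\}$ and $\lambda\in(0,1)$. Group the choices of $A$ by the location of $\mathbf x_i$. For $i=1,2,3,6$ respectively, fixing this location amounts to fixing

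$$r-r',\qquad r'+kN,\qquad r',\qquad r+3r'+2kN .$$

In every case there are at most $5M$ groups. Within a group, $(k,r)$ determines $A$.

Likewise, group the choices of $B$ by the location of $\mathbf x_l$. For $l=4,5,7$ respectively, this fixes

$$(j+j',\,z+z'),\qquad(j',\,z'),\qquad(j'-j,\,z'-z).$$

There are at most $4NM$ groups. Within a group, $(j,z)$ determines $B$.

Consequently, on the product of a group $\mathcal A$ and a group $\mathcal B$, the matrix $G(\Delta)$ is a submatrix of $K$ with no repeated rows or columns. By Lemma 4, its norm is at most $36N^{3/2}$.

**Step 2: bound the correlation with one label.** On $\mathcal A\times\mathcal B$, both endpoints and $\lambda$ are fixed. So the functions $q,q',\Phi$ in (3) are fixed too. Order the rows by decreasing $q(A)$. For every $\tau\in(0,1)$, the matrix $\mathbf 1\{Y_{il}(\lambda)>\tau\}$ then satisfies the hypothesis of Lemma 5. So does the all-ones matrix.

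Since $2Y-1=\int_0^1(2\cdot\mathbf 1\{Y>\tau\}-1)\,d\tau$ and $|\mathcal A|\le NM$, we get

$$\Big|\sum_{A\in\mathcal A,\ B\in\mathcal B}G(\Delta)\,(2Y_{il}(\lambda)-1)\Big|=O(N^{3/2}\log N)\sqrt{|\mathcal A||\mathcal B|}.$$

By Cauchy–Schwarz,

$$\sum_{\mathcal A}\sqrt{|\mathcal A|}\le\sqrt{5NM^3},\qquad\sum_{\mathcal B}\sqrt{|\mathcal B|}\le\sqrt{4N^3M^3}.$$

Summing over all groups gives

$$\Big|\sum_{S\in\mathcal F_n}\operatorname{sign}(\Delta)\,(2Y_{il}(\lambda)-1)\Big|=O(N^{7/2}M^3\log N).\tag{13}$$

**Step 3: average.** For large $n$, we have $|I|\ge\delta N/2$. Choose any $k,j,r',j',z'$, any $\Delta$ with $|\Delta|\in I$, and any integer $r$ with $N<r\le M/2$. Then $z=r+kj-\Delta$ lies in $[M]$. There are at least $M/4$ choices of $r$, so

$$|\mathcal F_n|\ge\delta N^4M^3/4 .$$

In $\mu_1+\mu_4$, the contributions from within the classes are $\frac14$ and $-\frac14$, and they cancel. What remains is

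$$\sum_{l\in\{4,5,7\}}\pi_l\,\mathbb E\big[\lambda(2Y_{1l}(\lambda)-1)\big]+\sum_{i\in\{1,2,3,6\}}\pi_i\,\mathbb E\big[(1-\lambda)(2Y_{i4}(\lambda)-1)\big].$$

The weights here do not depend on $S$, and their total mass is $\frac12$. Integrating (13) against them and dividing by $|\mathcal F_n|$ gives the bound $O\big(\log N/(\delta\sqrt N)\big)$. ∎

### B.8 Proof of Proposition 1 and Corollary 1

Let $L_r$ be the losses and $f_r$ their minimizers. Almost every mixed point $\mathbf x^{\rm mix}$ has $f^\star(\mathbf x^{\rm mix})\ne0$. For each $c>0$, dominated convergence gives

$$\limsup_rL_r(f_r)\le\lim_rL_r(cf^\star)=\mathbb E\log\big(1+e^{-c|f^\star(\mathbf x^{\rm mix})|}\big).$$

Letting $c\to\infty$ shows that $L_r(f_r)\to0$. In particular, $f_r\ne0$ for large $r$.

Normalize the coefficient vectors of the $f_r$ to unit length, and let $g$ be a subsequential limit. At almost every mixture where $gf^\star<0$, (2) shows that the loss along this subsequence is eventually at least $\log2$. By Fatou's lemma, such mixtures have probability zero. Since $\lambda$ has full support, $gf^\star\ge0$ on every segment between training points.

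On a segment from $\mathbf a\in A$ to $\mathbf b\in B$, the function $f^\star$ changes sign. So $g$ vanishes at the same point, and

$$g(\mathbf a)/f^\star(\mathbf a)=g(\mathbf b)/f^\star(\mathbf b)\ge0 .$$

This holds for all such pairs, and $S$ affinely spans $\mathbb R^d$. Hence $g$ is a positive multiple of $f^\star$, which proves Proposition 1.

As the common bandwidth tends to zero, the Gaussian kernel label converges to the label of the nearest training point, except at ties between the classes. For separable data on the line, this is the SVM label. The SVM label also agrees with the class label on mixtures within a class. Proposition 1 therefore gives the first part of Corollary 1.

For the second part, place the four datasets of Theorem 1, with $\kappa=\frac12$, in a plane of $\mathbb R^d$. Each rule fails on one of them, so one of them defeats infinitely many of the rules. ∎

### B.9 Proof of Proposition 2

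We adapt the idea of McGarvey (1953) of influencing one pairwise comparison while leaving all others neutral. Let the distinct datasets be $S_k=(A_k,B_k)$, with SVM classifiers $f_k^\star$. Let $\nu_k$ be the law of a mixed point of $S_k$. We assign a score $q$ to each positive class and a score $q'$ to each negative class, so that labels have the form $\operatorname{sig}(q-q')$.

**Step 1: change the mean label of one dataset.** Choose the scores of $(A_k,B_k)$ uniformly from $(1,-1)$, $(-1,0)$ and $(0,1)$, and set all other scores to zero. The mean label is then $\frac12$ for every dataset other than $S_k$. For $S_k$ it is

$$\tfrac13\big(\operatorname{sig}(2)+2\operatorname{sig}(-1)\big)=\tfrac12-c_0,\qquad c_0>0 .$$

Negating the scores gives $\frac12+c_0$ for $S_k$, and still $\frac12$ for the others. By mixing these choices with the all-zero assignment, we can realize any mean labels $\frac12+\psi_k$ with $\sum_k|\psi_k|\le c_0$.

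**Step 2: match the stationarity conditions.** Let $X$ be the union of all segments between points of a common dataset, with all training points removed. Each $\nu_k$ is atomless on $X$, and its restriction to $X$ is not supported on a hyperplane. So, for each $c>0$, there is a unique affine function $\psi_k$ with

$$\int_X\psi_k\varphi\,d\nu_k=\int\big(\operatorname{sig}(cf_k^\star)-\tfrac12\big)\varphi\,d\nu_k\qquad\text{for all affine }\varphi .$$

As $c\to0$, these functions tend to zero uniformly on $X$. Fix $c$ so that $\sum_k|\psi_k|\le c_0$ on $X$. Apply Step 1 at each $\mathbf x\in X$, and use zero scores outside $X$. The resulting mean labels $Y_k$ satisfy

$$\int Y_k\varphi\,d\nu_k=\int\operatorname{sig}(cf_k^\star)\varphi\,d\nu_k\qquad\text{for all affine }\varphi.\tag{14}$$

**Step 3: remove the randomness.** Only finitely many score assignments are used. Apply Lemma 7 to the measures $\varphi\,d\nu_k$ on $X$, with $\varphi$ ranging over a basis of the affine functions. This gives deterministic measurable scores whose labels still satisfy (14). Equation (14) is the stationarity condition for $cf_k^\star$, so this function is the unique minimizer on $S_k$.

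Finally, multiply the standard Gaussian density by $e^q$ for each positive class and by $e^{q'}$ for each negative class. Since $d\ge2$, the set $X$ has Lebesgue measure zero. The products are therefore positive probability densities, and their GenLabel labels are $\operatorname{sig}(q-q')$. ∎

## Appendix C Mathematical results from the literature

**Lemma 6** (large sieve; Montgomery and Vaughan, 1973). *If $\theta_1,\dots,\theta_P$ are at pairwise distance at least $\rho>0$ modulo $1$, then for all complex $a_1,\dots,a_N$,*

$$\sum_{k=1}^P\Big|\sum_{j=1}^Na_je^{2\pi\mathrm ij\theta_k}\Big|^2\le(N+1/\rho)\sum_{j=1}^N|a_j|^2 .$$

**Lemma 7** (Dvoretzky, Wald and Wolfowitz, 1951). *Let $\nu_1,\dots,\nu_P$ be finite atomless signed measures on $X$. Let $\rho_1,\dots,\rho_Q$ be nonnegative measurable functions with sum $1$. Then there is a measurable partition $X_1,\dots,X_Q$ of $X$ such that $\nu_i(X_j)=\int\rho_j\,d\nu_i$ for all $i,j$.*
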